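# Splitting Can Square the Prediction Error of Every Symmetric Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split regularized regression fits several linear models to one response, pushes them onto different predictors, and averages them. We determine how much an optimal split can gain over shrinkage. For $p$ proportional to $n$ and every sufficiently large number of groups $G\le\sqrt n$, we give a Gaussian linear model in which the optimal split has prediction error $O(G^{-2})$, while least squares with any permutation-invariant penalty has error at least of order $G^{-1}$. The penalty may be nonconvex, nonseparable, and chosen with knowledge of both the data and the truth. Averages of least squares fits on random subsets of predictors obey the same lower bound. The exponent is sharp: in every Gaussian design with $p\le n/2$, best subset selection attains the square root of the error of the optimal split, up to a term $n^{-1/2}$ and a factor $\log G$. For one-factor designs with small unknown blocks, which include our example, a greedy algorithm finds a good split in polynomial time.

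## 1 Introduction

Let the rows of the data $(y,X)\in\mathbb R^n\times\mathbb R^{n\times p}$ be independent draws from the linear model
$$y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2),\tag{1}$$
where $\varepsilon_i$ is independent of $x_i$ and $\Sigma$ is nonsingular with unit diagonal. The prediction error of a coefficient vector is
$$R(\beta)=(\beta-\beta_0)'\Sigma(\beta-\beta_0).$$
Write $\mu=X\beta_0$, $\nu^2=\beta_0'\Sigma\beta_0$, $\langle u,v\rangle_n=u'v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. We assume that $\nu^2,\sigma^2\in[1/K,K]$ for a fixed $K\ge1$.

When $p$ is large, the usual way to reduce variance is to minimize
$$\tfrac12\|y-X\beta\|_n^2+P(\beta).\tag{2}$$
Call $P$ *symmetric* if permuting the entries of $\beta$ does not change it. Ridge regression, the lasso, the elastic net, SCAD, MC+, SLOPE and best subset selection all use symmetric penalties.

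Christidis, Lakshmanan, Smucler and Zamar (2020) proposed a second way, SplitReg, which learns a split of the predictors into $G$ models and averages the fits. It predicts well in their experiments, but their error bound only grows with the diversity penalty. Christidis, Van Aelst and Zamar (2022, 2026) introduced a version with subset-size constraints and bounded the covariance between models by their overlap. These results give no improvement in rate over (2).

For randomized ensembles, the theory points the other way. With isotropic predictors, optimally subsampled least squares ensembles match ridge regression (LeJeune et al. 2020). Dividing random features among several ridge models is worse than fitting one model (Ruben et al. 2025).

This leaves a basic question: *can optimizing the split achieve anything that no shrinkage can, and if so, how much?* We show that it can square the error of all symmetric penalties at once, for example from $n^{-1/2}$ to $n^{-1}$, and that the best split can do essentially no more.

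The closest lower bounds for (2) treat smaller classes of penalties. Zhang, Wainwright and Jordan (2017) obtain the rate $n^{-1/2}$ for separable penalties. In the nonconvex case their bound concerns bad local minima, and best subset selection escapes it. Celentano and Montanari (2022) prove constant-factor gaps for convex symmetric penalties. Kelner et al. (2024) show how to repair the lasso under latent factors by rescaling the predictors, which breaks its symmetry. Our bound covers the global minimizers of all symmetric penalties.

Section 2 defines the estimators and gives two deterministic results. Section 3 gives an algorithm for finding a split. Section 4 relates the error of an ensemble to the square of the error of its members. Section 5 contains the main result, Theorem 4, and Section 6 discusses its scope. Proofs are in Appendix A.

Throughout, $\delta\in(0,1)$ is fixed. The positive constants $c,C,c_0,C_0,G_0$ depend only on $\delta$ and $K$, and on the parameters $b$ and $\gamma$ where these appear. We assume $n\ge C_0$ and $2\le G\le p$.

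## 2 Split ensembles

For $B=(\beta^1,\dots,\beta^G)\in\mathbb R^{p\times G}$, the SplitReg objective is
$$O(B)=\sum_{g=1}^G\Big\{\tfrac12\|y-X\beta^g\|_n^2+\lambda_sP_s(\beta^g)\Big\}+\frac{\lambda_d}{2}q(B),\qquad q(B)=\sum_g\sum_{h\ne g}\sum_j|\beta^g_j||\beta^h_j|,\tag{3}$$
where $P_s(\beta)=\frac{1-\alpha}2\|\beta\|_2^2+\alpha\|\beta\|_1$, $\alpha\in[0,1]$ and $\lambda_s,\lambda_d\ge0$. The final fit is $\bar\beta=G^{-1}\sum_g\beta^g$. We minimize (3) subject to $\|\beta^g\|_0\le t$ for all $g$. The choice $t=p$ gives SplitReg itself.

Call a feasible $B$ *stationary* if the derivative of $O$ in each nonzero entry vanishes. Every coordinatewise minimizer is stationary. If $\lambda_s=0$, so is a *least squares ensemble*, whose columns are least squares fits on disjoint sets of predictors.

### 2.1 The case of a large diversity penalty

The first part of the next result extends the disjointness statement in Proposition 1 of Christidis et al. (2020) beyond two groups and orthogonal predictors.

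**Proposition 1.**

1. *If $\lambda_d>(1-\alpha)\lambda_s+\max_j\|x^j\|_n^2$, where $x^j$ is column $j$ of $X$, then the columns of every local minimizer of (3) have disjoint supports.*
2. *Let $t=p$, and let $\beta$ minimize (2) with $P(\beta)=\lambda_sP_s(\beta)+\frac12(G-1)\lambda_d\|\beta\|_2^2$. Then $(\beta,\dots,\beta)$ is a coordinatewise minimizer of (3).*

For $\lambda_s=0$ and $\lambda_d$ as in part 1, a global minimizer is therefore a least squares ensemble with the smallest total residual sum of squares. We call it a *best split*. For $t<p$, it is the disjoint case of the estimator of Christidis et al. (2022).

Part 2 shows that a guarantee shared by all coordinatewise minimizers is also a guarantee for an elastic net. To separate splitting from shrinkage, we must use the value of the objective.

### 2.2 The error of the members

Define the average in-sample error and the average penalty by
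$$D=\frac1G\sum_g\|\mu-X\beta^g\|_n^2,\qquad \Pi=\frac1G\Big\{\lambda_s\sum_gP_s(\beta^g)+\frac{\lambda_d}2q(B)\Big\}.$$

**Proposition 2.** *For any data, every stationary $B$ satisfies*
$$D+\Pi\le\|\mu-\varepsilon\|_n\,\|\mu-X\bar\beta\|_n+\langle\varepsilon,\mu\rangle_n.\tag{4}$$
*If $\alpha\lambda_s\ge\|X'\varepsilon\|_\infty/n$, then the elastic net $\hat\beta$ with penalty $\lambda_sP_s$ has $\|\mu-X\hat\beta\|_n^2$ at most four times the right side of (4).*

The last term of (4) is of order $n^{-1/2}$. Up to that term, averaging can at most square the in-sample error of the members.

## 3 Computing a good split

For a set $S$ of predictors, let $\eta(S)$ be the minimum of $R(\beta)$ over $\beta$ supported on $S$. The quality of the best population split is
$$\eta_{G,t}=\min\Big\{\frac1G\sum_g\eta(S_g):\ S_1,\dots,S_G\text{ disjoint},\ |S_g|\le t\Big\}.$$

We say that (1) is a *block factor model* if one observation has the form
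$$x=af+\xi,\qquad y=\vartheta f+e,\qquad \Phi_0\preceq\Phi:=\operatorname{cov}(\xi)\preceq K\Phi_0.\tag{5}$$
Here $f\sim N(0,1)$, $\xi$ and $e$ are independent and centered Gaussian, and $\Phi_0\succ0$ is block diagonal for some unknown partition of the predictors into blocks of size at most $b$. The loadings $a$ are unrestricted, and the blocks may be arbitrarily ill conditioned.

The following algorithm combines greedy set packing with allocation in rotation. Fix $T\geq1$ with $bTG\le p$.

- For $i=1,\dots,TG$, let $A_i$ be a set of $b$ unused predictors on which the regression of $y$ has the smallest residual sum of squares.
- Set $S_g=A_g\cup A_{g+G}\cup\dots\cup A_{g+(T-1)G}$, and return the least squares ensemble on $S_1,\dots,S_G$.

Its main cost is to compute and sort $\binom pb$ small regressions.

**Theorem 1.** *In a block factor model, let $G\ge K$ and $T\log p\le c_0n$. With probability at least $1-\delta$, the greedy split satisfies*
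$$\max_g\eta(S_g)\le C\Big(\eta_{4b^2G,\,T}+\frac{\log p}{n}\Big).$$

## 4 A square law

Let $\Psi=\Sigma-\Sigma\beta_0\beta_0'\Sigma/\nu^2$ be the covariance of $x$ given $x'\beta_0$, and write $\|\beta\|_\Psi^2=\beta'\Psi\beta$. Let $\kappa\ge1$ be the smallest number such that
$$\Big\|\sum_g\beta^g\Big\|_\Psi^2\le\kappa\Big\{\sum_g\|\beta^g\|_\Psi^2+\lambda_dq(B)\Big\}\quad\text{for all }B.\tag{6}$$
It measures how correlated the errors of models with little overlap can be, in the spirit of Breiman (2001). We always have $\kappa\le G$.

**Proposition 3.** *In a block factor model with $\lambda_d\ge1$, we have $\kappa\le18b^2K^2$ for all $G$ and $p$.*

We treat three cases, each with its own complexity term $\omega$.

- **(A)** $t=p\le n/2$, with $\omega=\kappa p/(Gn)$.
- **(B)** $t\log(ep/t)\le c_0n$, with $\omega=\min\{\kappa p/G,\ t\log(ep/t)\}/n$.
- **(C)** $t=p$ and $\alpha\lambda_s\ge C_0\sqrt{\log p/n}$, with $\omega=\log p/n$.

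Let $\Delta(B)=2O(B)/G-\|\varepsilon\|_n^2$ be the excess objective. Its population version is $Q(B)=G^{-1}\sum_gR(\beta^g)+2\Pi$.

**Theorem 2.** *In each of the cases (A)–(C), the following hold with probability at least $1-\delta$.*

1. *Every stationary $B$ satisfies*
$$R(\bar\beta)\le C\Big(\rho^2+\frac{\kappa\rho}G+\frac1n\Big),\qquad\rho=\max\{\Delta(B),0\}+\omega.$$
2. *Every global minimizer has $\Delta\le C(\inf Q+1/n)$, where the infimum is over feasible matrices.*
3. *In cases (A) and (B) with $\lambda_s=0$, every least squares ensemble on sets $S_g$ of size at most $t$ has $\Delta\le C\{G^{-1}\sum_g\eta(S_g)+\omega\}$.*

The error of a member has a component along the regression function, which stationarity forces to be of second order. The remaining component is reduced by averaging. A similar second-order effect is known when the observations, rather than the predictors, are split (Zhang, Duchi and Wainwright 2013).

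Parts 1 and 3 apply to the greedy ensemble, and to any coordinatewise minimizer reached from it by descent. For the best split there is also a converse, which needs no condition on $\Sigma$.

**Theorem 3.** *Let $t=p\le n/2$, $\lambda_s=0$ and $\lambda_d\ge2$. Put $r=\eta_{G,p}+p/(Gn)$. With probability at least $1-\delta$, every global minimizer of (3) satisfies*
$$c\,r^2\ \le\ R(\bar\beta)+\frac1n\ \le\ C\kappa^2\Big(r^2+\frac rG\Big)+\frac Cn.$$
*Moreover, best subset selection of size $s=\min(p,\lceil3p/G\rceil)$ satisfies*
$$R(\hat\beta_s)\le C\log(eG)\big\{R(\bar\beta)^{1/2}+n^{-1/2}\big\}.$$

If $\kappa$ is bounded and $p$ is proportional to $n$, then $1/G=O(r)$. In that case $R(\bar\beta)+1/n$ has exactly the order $r^2+1/n$.

## 5 A separation result

### 5.1 Methods

We compare splitting with two families.

A *symmetric penalized estimator* is a minimizer of $\frac12\|y-X\beta\|_n^2+P(\Gamma\beta)$. Here $P:\mathbb R^p\to(-\infty,\infty]$ is any symmetric function that is not identically infinite, and $\Gamma$ is diagonal with $|\Gamma_{jj}-1|\le1/(50G)$. Taking $\Gamma=I$ gives (2). In the model below, when $G\le c\sqrt{n/\log n}$, the matrix $\Gamma$ also covers rescaling the columns to unit empirical norm, with high probability.

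A *random subspace ensemble* is an average of least squares fits on any finite number of sets of predictors. The sets are independent of the data, and each is uniformly distributed given its size. They may overlap and may depend on one another.

### 5.2 Model

Fix $\gamma>0$, and let $m=\lfloor\gamma n/3\rfloor$ and $p=3m$. Let $w_1,w_2,w_3$ be unit vectors in $\mathbb R^2$ with sum zero. The predictors form $m$ triples:
$$x_{l,i}=\frac f{\sqrt n}+\tau_lu_l+\varsigma_l\,w_i'h_l\quad(l\le m,\ i\le3),\qquad y=f+e.\tag{7}$$
Here $f,e,u_l\in\mathbb R$ and $h_l\in\mathbb R^2$ are independent standard Gaussians, and $\varsigma_l^2=1-1/n-\tau_l^2$.

Let $L=\lceil\log_2G\rceil$. A triple at *level* $\ell\in\{0,\dots,L\}$ has $\tau_l=2^{\ell-L-1}$. Each level $\ell\ge1$ contains $\lceil m/\sqrt G\rceil$ triples. All other triples are at level 0, where $1/(4G)\le\tau_l\le1/(2G)$. For large $G$, at least half of the triples are at level 0.

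All predictors have variance one and the same correlation with $y$. The noise $h_l$ cancels when a triple is averaged, and $\tau_l$ measures the noise that remains.

### 5.3 Results

**Theorem 4.** *Let $G_0\le G\le\sqrt n$. In model (7), each of the following holds with probability at least $1-\delta$.*

1. *Let $\lambda_s=0$, $\lambda_d\ge1$ and $t=3\lfloor m/G\rfloor$. If $\gamma\le1/2$, we may instead take $t=p$. Every global minimizer of (3) satisfies*
$$R(\bar\beta)\le C/G^2.$$
*If $G\ge C\log n$, the same holds for the greedy ensemble with $b=3$ and $T=\lfloor m/G\rfloor$, and for every stationary point whose objective is no larger.*
2. *Simultaneously for all symmetric penalized estimators $\hat\beta$ and all $k\in\mathbb R$,*
$$R(k\hat\beta)\ge c/G.$$
3. *Any given random subspace ensemble has prediction error at least $c/G$.*

Because part 2 is simultaneous, $P$ and $k$ may be chosen after seeing the data, $\Sigma$ and $\beta_0$. Part 3 shows that the split must be optimized.

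For $G=\lfloor\sqrt n\rfloor$, splitting attains the parametric rate $1/n$ in polynomial time, while both families of competitors have error at least $cn^{-1/2}$. For fixed $G$, the gain is a factor of order $G$ in the proportional limit. Theorem 3 shows that, for $p\le n/2$, no design gives the best split a larger exponent.

The idea behind part 2 is as follows. An accurate coefficient vector must spread small weights over many triples. Moving one such weight to a noisier triple that happens to correlate with the residual lowers the training error, and a symmetric penalty does not register the move. Chance correlations of this kind also drive lower bounds for empirical risk minimization in aggregation (Juditsky et al. 2008; Lecué and Mendelson 2009). The levels in (7) provide a suitable noisier triple at every scale of weight, so the argument needs no information about $P$.

## 6 Discussion

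Optimized splitting is not a disguised form of symmetric shrinkage. It can square the error of the best symmetric penalty, and for block factor models the gain is computable. The starting point of coordinate descent matters: by Proposition 1 and Theorem 4, the same objective can have a global minimizer with error $O(G^{-2})$ and a coordinatewise minimizer with error at least $c/G$.

Theorem 4 concerns a constructed family of models and does not claim a gain in every design. It does not cover penalties with freely learned variable-specific weights, or ensembles that randomize and then select variables.

Two questions remain open. First, Theorem 3 and Proposition 2 limit the gain over shrinkage for the best split and for large $\lambda_s$, but not for all tuning parameters. Second, $\kappa$ need not be bounded when there are several common factors, so that case requires a different argument.

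## Appendix A: Proofs

Each proof intersects a bounded number of events. "With high probability" means that the constants are chosen to make the failure probability a small fraction of $\delta$. We use the same symbol for a random variable and for its vector of $n$ observations.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Together with Chebyshev's inequality and a union bound over supports, this gives the following with high probability.

- **(G1)** $\|\mu\|_n+\|\varepsilon\|_n\le C$, $\ |\langle\varepsilon,\mu\rangle_n|\le Cn^{-1/2}$, and $\langle\mu-\varepsilon,\mu\rangle_n\ge\nu^2/2$.
- **(G2)** For all $\beta$, $\|\mu-X\beta\|_n^2\le C(1+p/n)R(\beta)$. If $p\le n/2$, then also $\|\mu-X\beta\|_n^2\ge cR(\beta)$.
- **(G3)** Fix $s$ with $s\log(ep/s)\le n$, and two further centered variables jointly Gaussian with $x$. Whenever $U$ and $V$ lie in the span of these two variables and a common set of $s$ predictors,
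$$|\langle U,V\rangle_n-EUV|\le\epsilon_s(EU^2\,EV^2)^{1/2},\qquad\epsilon_s^2=Cs\log(ep/s)/n.$$

We also use a consequence of Markov's inequality.

- **(M)** If each of finitely many events has probability at least $1-\delta'$, then with probability at least $1-2\delta'$ at least half of them occur.

### Proof of Proposition 1

Suppose $\beta_j^g$ and $\beta_j^h$ are both nonzero, with $g\ne h$. Then $O$ is locally smooth in these two entries. Its Hessian has diagonal entries $\|x^j\|_n^2+(1-\alpha)\lambda_s$ and off-diagonal entries $\pm\lambda_d$, so it is indefinite. This proves part 1.

For part 2, $O$ is convex in each entry. At $(\beta,\dots,\beta)$, the diversity term contributes
$$(G-1)\lambda_d|\beta_j|\,\partial|\beta_j|=\{(G-1)\lambda_d\beta_j\}$$
to the subdifferential in the entry $\beta^g_j$. The coordinatewise optimality conditions are therefore those of the stated elastic net. ∎

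### Proof of Proposition 2

Multiply the stationarity equations of column $g$ by $\beta_j^g$ and add them:
$$\langle y-X\beta^g,X\beta^g\rangle_n=(1-\alpha)\lambda_s\|\beta^g\|_2^2+\alpha\lambda_s\|\beta^g\|_1+\lambda_d\sum_{h\ne g}\sum_j|\beta^g_j||\beta^h_j|.\tag{8}$$
The average $\Pi'$ of the right side over $g$ lies in $[\Pi,2\Pi]$. Put $d^g=\mu-X\beta^g$ and $\bar d=\mu-X\bar\beta$. The left side of (8) equals $\langle\varepsilon+d^g,\mu-d^g\rangle_n$. Averaging gives
$$D+\Pi'=\langle\mu-\varepsilon,\bar d\rangle_n+\langle\varepsilon,\mu\rangle_n,\tag{9}$$
which implies (4).

For the second claim, compare the elastic net objective at $\hat\beta$ and at $\beta^g$. Since $|\langle\varepsilon,X\beta\rangle_n|\le\lambda_sP_s(\beta)$ for all $\beta$, we get $\|\mu-X\hat\beta\|_n^2\le\|d^g\|_n^2+4\lambda_sP_s(\beta^g)$. Average over $g$ and apply (4). ∎

### Facts about block factor models

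In model (5), put $H(S)=a_S'\Phi_{SS}^{-1}a_S$ and $H_*=H(\{1,\dots,p\})$. Gaussian conditioning gives $\operatorname{var}(f\mid x_S)=1/(1+H(S))$. Hence $\nu^2=\vartheta^2H_*/(1+H_*)$, $\vartheta^2\in[1/K,2K]$, and
$$\eta(S)=\frac{\vartheta^2}{1+H(S)}-\frac{\vartheta^2}{1+H_*}=\nu^2\,\frac{1-H(S)/H_*}{1+H(S)}.\tag{10}$$

Define $H^\circ$ in the same way using $\Phi_0$. It is monotone and additive over blocks, and $H^\circ/K\le H\le H^\circ$. A block meets at most $b$ members of a disjoint family $(S_i)$. Therefore
$$\sum_iH(S_i)\le bK\,H\Big(\bigcup_iS_i\Big),\qquad H(S)\le K\sum_{\text{blocks }A:\ A\cap S\ne\emptyset}H(A).\tag{11}$$
Call $S$ *heavy* if $H(S)>H_*/2$, and *light* otherwise. By (11), a disjoint family has fewer than $2bK$ heavy members.

### Proof of Theorem 1

*Step 1: comparing small sets.* Apply (G3) with $s=b$ and the variables $f,e$. Write $\epsilon=\epsilon_b$, so that $\epsilon^2\le C\log p/n\le1/4$. Let $A$ and $A'$ have size at most $b$, and suppose that $A'$ has a residual sum of squares no larger than that of $A$. We claim that
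$$H(A')\ge c\min\{H(A),\epsilon^{-2}\}-C\epsilon^2.\tag{12}$$

The norm of the fit on $S$ is the supremum of $\langle y,U\rangle_n/\|U\|_n$ over $U$ in the span of $x_S$. For $|S|\le b$, (G3) puts it within $C\epsilon$ of $|\vartheta|\{H(S)/(1+H(S))\}^{1/2}$. It follows that
$$H(A')\ge\tfrac14\min\{H(A),1\}-C\epsilon^2.\tag{13}$$

Next let $U=\vartheta f-x'\beta$, with $\beta$ supported on $S$. By (G3),
$$\tfrac14EU^2-C\epsilon^2\le\|y-X\beta\|_n^2-\|e\|_n^2\le2EU^2+C\epsilon^2.$$
The minimum of $EU^2$ is $\vartheta^2/(1+H(S))$. Thus $(1+H(A'))^{-1}\le8(1+H(A))^{-1}+C\epsilon^2$, and so
$$1+H(A')\ge c\min\{H(A),\epsilon^{-2}\}.$$
If the right side is at least 2, this gives (12). Otherwise the minimum is bounded by a constant, and (13) gives (12).

*Step 2: the greedy sets.* Let $H_1\ge H_2\ge\cdots$ be the values of $H$ on the blocks, extended by zeros. Put $M=bG$ and $\Lambda=\sum_{k=1}^TH_{kM}$.

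Before any step $i\le kG$, fewer than $kM$ blocks have been touched. If $H_{kM}>0$, some untouched block has value at least $H_{kM}$, and it can be completed to a set of $b$ unused predictors. By (12),
$$H(A_i)\ge c\min(H_{kM},\epsilon^{-2})-C\epsilon^2,$$
and this is trivial if $H_{kM}=0$. By (11), $H(S_g)\ge c\min(\Lambda,\epsilon^{-2})-CT\epsilon^2$. For small $c_0$, we have $CT\epsilon^2\le1/2$. Now (10) gives
$$\eta(S_g)\le C\{(1+\Lambda)^{-1}+\epsilon^2\}.$$

*Step 3: the benchmark.* Consider any $4bM=4b^2G$ disjoint sets of size at most $T$. At most $bM$ of them meet the first $M$ blocks, and fewer than $2bK\le2bM$ are heavy. Choose $bM$ of the others.

These sets have at most $bMT$ incidences with blocks, and each block occurs at most $b$ times. By (11), their values of $H$ sum to at most
$$Kb\sum_{M<l\le M+MT}H_l\le KbM\Lambda.$$
They are light and make up a quarter of the family. So (10) and Jensen's inequality give $\eta_{4b^2G,T}\ge\nu^2/\{8(1+K\Lambda)\}$. Combining this with Step 2 proves the theorem. ∎

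### Proof of Proposition 3

Put $b'=bK$. Since $\Sigma\beta_0=\vartheta a$, we have $\Psi=\Phi-aa'/H_*$. In particular, $\Psi\preceq\Phi\preceq K\Phi_0\preceq b'I$.

First let $o^1,\dots,o^G$ have disjoint supports. If $o^g$ has light support $S$, then $(a'o^g)^2\le H(S)\|o^g\|_\Phi^2$, so $\|o^g\|_\Phi^2\le2\|o^g\|_\Psi^2$. The Cauchy–Schwarz inequality within each block gives
$$\Big\|\sum_{\rm light}o^g\Big\|_\Psi^2\le K\Big\|\sum_{\rm light}o^g\Big\|_{\Phi_0}^2\le b'\sum_{\rm light}\|o^g\|_{\Phi_0}^2\le2b'\sum_{\rm light}\|o^g\|_\Psi^2.$$
The same final bound holds for the heavy vectors, because there are fewer than $2b'$ of them. Hence $\|\sum_go^g\|_\Psi^2\le4b'\sum_g\|o^g\|_\Psi^2$.

For general $B$, write $\beta^g=o^g+v^g$, where $(o^g)$ retains one entry of largest absolute value from each row. If row $j$ has $\ell_1$ norm $A$ and largest absolute entry $A_{\max}$, then
$$\Big(\sum_g|v_j^g|\Big)^2=(A-A_{\max})^2\le A(A-A_{\max})\le\sum_g|\beta_j^g|(A-|\beta_j^g|).$$
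The right side sums over $j$ to $q(B)$. So both $\|\sum_gv^g\|_\Psi^2$ and $\sum_g\|v^g\|_\Psi^2$ are at most $b'q(B)$. Therefore
$$\Big\|\sum_g\beta^g\Big\|_\Psi^2\le8b'\sum_g\|o^g\|_\Psi^2+2b'q(B)\le16b'\sum_g\|\beta^g\|_\Psi^2+18b'^2q(B).\qquad∎$$

### Proof of Theorem 2

Let $Z=X-\mu(\Sigma\beta_0)'/\nu^2$. Its rows are $N(0,\Psi)$, and it is independent of $(\mu,\varepsilon)$. With $\psi(\beta)=1-\beta_0'\Sigma\beta/\nu^2$, we have
$$\mu-X\beta=\psi(\beta)\mu-Z\beta,\qquad R(\beta)=\nu^2\psi(\beta)^2+\|\beta\|_\Psi^2.\tag{14}$$
By (6) and the convexity of $R$,
$$\|\bar\beta\|_\Psi^2\le\kappa Q/G,\qquad\nu^2\psi(\bar\beta)^2\le Q.\tag{15}$$

*Step 1: two uniform bounds.* Put $N=|\langle\varepsilon,Z\bar\beta\rangle_n|+|\langle\mu,Z\bar\beta\rangle_n|$. We show that, with high probability, every stationary $B$ satisfies
$$Q\le C(D+\Pi+\omega),\qquad N\le\Pi/2+C\sqrt{\omega Q}.\tag{16}$$
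In cases (A) and (B), we show this for every feasible $B$.

Write $Z=\widetilde Z\Psi^{1/2}$ with $\widetilde Z$ standard Gaussian. By Markov's inequality, $\|\widetilde Z'\varepsilon\|_2+\|\widetilde Z'\mu\|_2\le C\sqrt{pn}$. By (15), $N\le C\sqrt{\kappa pQ/(Gn)}$. Together with (G2), this settles case (A).

In case (B), apply (G3) with $s=t$ and the variables $\mu,\varepsilon$. For small $c_0$ we have $\epsilon_t\le1/2$. Then $\frac12R(\beta^g)\le\|d^g\|_n^2\le\frac32R(\beta^g)$, and
$$N\le C\epsilon_tG^{-1}\sum_g\|\beta^g\|_\Psi\le C\epsilon_t\sqrt Q.$$
Taking the better of the two bounds on $N$ gives (16).

In case (C), $\Psi_{jj}\le1$ gives $\|Z'\varepsilon\|_\infty+\|Z'\mu\|_\infty\le C\sqrt{n\log p}$. So $N\le\Pi/2$ for large $C_0$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$, an $n\times k$ matrix $V$ with independent $N(0,\Omega)$ rows and $\Omega_{jj}\le1$ satisfies
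$$\|Vv\|_n\ge\tfrac14\|\Omega^{1/2}v\|_2-9\sqrt{\log k/n}\,\|v\|_1\quad\text{for all }v.$$
Take $V=(X,\mu/\nu)$ and $v=(-\beta^g,\nu)$. This gives $R(\beta^g)\le C(\|d^g\|_n^2+\omega\|\beta^g\|_1^2+\omega)$. By (8), $\alpha\lambda_s\|\beta^g\|_1\le\|y\|_n^2/4\le C$. Hence $\omega\|\beta^g\|_1^2\le C\lambda_sP_s(\beta^g)$, and (16) follows.

*Step 2: part 1.* Expanding the objective gives
$$\Delta=D+2\Pi+2\langle\varepsilon,\bar d\rangle_n.\tag{17}$$
In all three cases $\omega\ge c/n$. By (14)–(16) and (G1),
$$|\langle\varepsilon,\bar d\rangle_n|\le\Pi/2+C\sqrt{\omega Q}.\tag{18}$$
Thus $D+\Pi\le\Delta+C\sqrt{\omega Q}$, and (16) gives $Q\le C(\rho+\sqrt{\omega Q})$. It follows that $Q\le C\rho$, and then that $D+\Pi+N\le C\rho$.

Now substitute (14) into (9):
$$\psi(\bar\beta)\langle\mu-\varepsilon,\mu\rangle_n=D+\Pi'+\langle\mu-\varepsilon,Z\bar\beta\rangle_n-\langle\varepsilon,\mu\rangle_n.$$
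By (G1), $|\psi(\bar\beta)|\le C(\rho+n^{-1/2})$. Part 1 follows from (14) and the first bound in (15).

*Step 3: parts 2 and 3.* For a deterministic $B$, we have $E(D+2\Pi)=Q$ and $E\langle\varepsilon,\bar d\rangle_n^2\le\sigma^2Q/n$. By (17) and Markov's inequality, with high probability,
$$\Delta(B)\le C\{Q(B)+1/n\}.\tag{19}$$
Applying this to a matrix whose value of $Q$ is within $1/n$ of the infimum proves part 2.

For part 3, let $\beta^{\dagger g}$ attain $\eta(S_g)$. The least squares ensemble has objective at most $O(B^\dagger)$. At $B^\dagger$ we have $\Pi=0$, $Q=G^{-1}\sum_g\eta(S_g)$, and $D\le CQ$ by (G2) or (G3). In cases (A) and (B), inequality (18) holds for all feasible matrices. So (17) gives $\Delta(B^\dagger)\le C(Q+\omega)$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 2, since $\rho\le C\kappa r$.

With high probability $\max_j\|x^j\|_n^2<2$, so a global minimizer $\hat B$ has disjoint supports. Put $z=R(\bar\beta)^{1/2}+n^{-1/2}$. By (4), (17), (G1) and (G2),
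$$\eta_{G,p}\le\frac1G\sum_gR(\hat\beta^g)\le CD\le Cz,\qquad\Delta(\hat B)\ge-Cz.\tag{20}$$

Let $S_1^*,\dots,S_G^*$ attain $\eta_{G,p}$. We may assume that they cover all predictors. Let $B^*$ contain the population coefficients on these sets, and let $B^\circ$ be the least squares ensemble on them.

The residual $y-X\beta^{*g}$ is independent of $X_{S_g^*}$ and has variance at least $\sigma^2$. Refitting therefore lowers its sum of squares by at least $\sigma^2$ times a $\chi^2_{|S_g^*|}$ variable. Summing over $g$ gives $p$ possibly dependent $\chi_1^2$ variables. By (M), their sum is at least $cp$ with high probability. Using (19) and (20),
$$\frac{cp}{Gn}\le\Delta(B^*)-\Delta(B^\circ)\le\Delta(B^*)-\Delta(\hat B)\le Cz.$$
Hence $r\le Cz$, which is the lower bound.

Some $g$ has both $|S_g^*|\le3p/G$ and $\eta(S_g^*)\le3\eta_{G,p}$, because each condition fails for fewer than a third of the indices. Compare the residual sums of squares of $\hat\beta_s$ and $\beta^{*g}$. By (G2) and (G3),
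$$cR(\hat\beta_s)\le C\eta_{G,p}+C\epsilon_s\{R(\hat\beta_s)^{1/2}+\eta_{G,p}^{1/2}\}.$$
Since $p/G\le s\le4p/G$, we obtain $R(\hat\beta_s)\le C(\eta_{G,p}+\epsilon_s^2)\le Cr\log(eG)\le Cz\log(eG)$. ∎

### Proof of Theorem 4

The constant $G_0$ is chosen last. Note that $n\ge G_0^2$.

Model (7) is a block factor model with $b=3$ and $K=2$. Triple $l$ has $H=1/(n\tau_l^2)$. This is at most $16G^2/n$, and at level 0 it is at least $4G^2/n$. In particular, $H_*\ge cG^2$.

**Part 1.** Form $36G$ disjoint sets, each consisting of $\lfloor m/(72G)\rfloor$ triples from level 0. Each set has size at most $T=\lfloor m/G\rfloor$ and $H\ge cG$. By (10), each has $\eta\le C/G$. Thus $\eta_{36G,T}\le C/G$ and $\inf Q\le C/G$.

Case (A) or case (B) applies. Proposition 3 gives $\kappa\le C$, so $\omega\le C/G$. By Theorem 2, a global minimizer has $\rho\le C/G$ and
$$R(\bar\beta)\le C(G^{-2}+n^{-1})\le CG^{-2}.$$
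If $G\ge C\log n$, then $T\log p\le c_0n$. Also $\log p/n\le C/G$. Theorem 1 and part 3 of Theorem 2 give $\Delta\le C/G$ for the greedy ensemble. Part 1 of Theorem 2 then gives the remaining claims.

**Part 2.** For a coefficient vector $\beta$, put $s_l=\sum_i\beta_{l,i}$ and $z_l=\sum_i\beta_{l,i}w_i$. Then $\beta_{l,i}=\frac13s_l+\frac23w_i'z_l$, and
$$\widetilde R(\beta):=E(f-x'\beta)^2=\Big(1-\frac1{\sqrt n}\sum_ls_l\Big)^2+\sum_l\tau_l^2s_l^2+\sum_l\varsigma_l^2\|z_l\|_2^2.\tag{21}$$
Since $\widetilde R=R+1/(1+H_*)$ and $H_*\ge cG^2$, it suffices to prove $\widetilde R(k\hat\beta)>\epsilon/G$ for a constant $\epsilon\in(0,1)$.

*Step 1: an event that does not depend on the penalty.* Let $W_l=(u_l,h_l)\in\mathbb R^{n\times3}$ and $W=(f,W_1,\dots,W_m)$. Put $\zeta=\sqrt{\log G/n}$. With high probability:

- **(E1)** $\|W\|_{\rm op}\le C\sqrt n$, and the empirical Gram matrix of $(e,f)$ has eigenvalues in $[0.9,1.1]$.
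- **(E2)** All but $Cn/G$ triples satisfy $\max(\|W_l'e\|_2,\|W_l'f\|_2)\le3n\zeta$.
- **(E3)** For each level $\ell\ge1$ and each of the four choices of signs, at least $\frac12mG^{-5/6}$ triples at that level satisfy $\pm\langle e,u_l\rangle_n\ge\zeta/2$ and $\pm\langle f,u_l\rangle_n\ge\zeta/2$.

Event (E1) follows from the singular value bound. For the other two, condition on $(e,f)$ with a Gram matrix as in (E1). The triples are then independent. Each violates the inequality in (E2) with probability at most $2\Pr(\chi_3^2>8\log G)\le CG^{-2}$, so Markov's inequality gives (E2).

The vector $\sqrt n(\langle e,u_l\rangle_n,\langle f,u_l\rangle_n)$ is Gaussian with the Gram matrix as its covariance. Integrating its density over a unit square shows that each event in (E3) has probability at least
$$c\exp\{-(\tfrac12\sqrt{\log G}+1)^2/0.9\}\ge G^{-1/3}.$$
Each of the $4L$ counts is therefore binomial with mean at least $mG^{-5/6}\ge cn^{7/12}$. Chernoff's bound gives (E3).

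The rest of the proof of part 2 is deterministic.

*Step 2: optimality under exchanges.* Suppose that $\beta=k\hat\beta$ has $\widetilde R(\beta)\le\epsilon/G$. Then $k\ne0$. Put $\phi=1/k$ and $d=f-X\beta$, so that $y-X\hat\beta=e+(1-\phi)f+\phi d$. Let $\bar\phi=1+|1-\phi|\ge|\phi|$, and define
$$r=\frac{\operatorname{sign}(\phi)}{\bar\phi}(y-X\hat\beta)=\phi_1e+\phi_2f+\phi_3d.$$
Here $|\phi_1|+|\phi_2|=1$ and $|\phi_3|\le1$.

Exchange the entries of $\Gamma\hat\beta$ on two triples. The penalty is unchanged. If the exchange adds $v$ to $X\beta$, it changes $\|y-X\hat\beta\|_n^2$ by $\phi^2\|v\|_n^2-2|\phi|\bar\phi\langle r,v\rangle_n$. This change is nonnegative, so
$$2\langle r,v\rangle_n\le\|v\|_n^2.\tag{22}$$

*Step 3: few triples are exceptional.* Let $\theta=\sqrt n/(1024m)$, which is of order $n^{-1/2}$. Let $\mathcal E$ be the set of triples that violate the inequality in (E2) or satisfy at least one of
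$$\|W_l'd\|_2>n\zeta/4,\qquad\tau_l|s_l|>\theta,\qquad\|z_l\|_2>\theta.$$
The vector $d$ is $W$ times a vector of squared norm $\widetilde R(\beta)$. By (E1), $\|d\|_n^2+\|W'd/n\|_2^2\le C/G$. Together with (21) and $\varsigma_l^2\ge1/2$, this gives
$$|\mathcal E|\le Cn/G,$$
where $C$ does not depend on $\epsilon$.

Every $l\notin\mathcal E$ satisfies $\|W_l'r\|_2\le4n\zeta$. Since $\|r\|_n\le C$, it also satisfies
$$|\langle r,x_{l,i}\rangle_n|\le4\zeta+Cn^{-1/2}\le5\zeta.$$
For large $G$ we have $\frac12mG^{-5/6}>|\mathcal E|$. Apply (E3) with the signs of $\phi_1$ and $\phi_2$. Each level $\ell\ge1$ then contains a triple $l\notin\mathcal E$ with
$$\langle r,u_l\rangle_n\ge\zeta/4.\tag{23}$$

*Step 4: every $j\notin\mathcal E$ has $s_j<256\theta$.* Suppose instead that $s_j\ge256\theta$. We have $\tau_js_j\le\theta$, the values of $\tau$ double from one level to the next, and the largest is $1/2$. So there is a triple $l\notin\mathcal E$, at a higher level than $j$, that satisfies (23) and
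$$128\theta\le\tau_ls_j<256\theta.$$

Exchange triples $j$ and $l$. If $\Gamma=I$, the change in $X\beta$ is
$$v_0=(s_j-s_l)(\tau_lu_l-\tau_ju_j)+(\varsigma_lh_l-\varsigma_jh_j)(z_j-z_l).$$
Since $j,l\notin\mathcal E$ and $\tau_j\le\tau_l$, we can write $v_0=\tau_ls_ju_l+W_j\pi_j+W_l\pi_l$ with $\|\pi_j\|_2,\|\pi_l\|_2\le3\theta$. Hence
$$\langle r,v_0\rangle_n\ge32\theta\zeta-24\theta\zeta=8\theta\zeta.$$

For general $\Gamma$, each of the six moved coefficients is multiplied by a ratio within $3/(50G)$ of one. Each of these coefficients has absolute value at most $\frac43G\theta+\frac23\theta\le2G\theta$. Thus $v-v_0$ is a combination of the six columns with coefficients at most $0.12\,\theta$ in absolute value, and $|\langle r,v-v_0\rangle_n|\le3.6\,\theta\zeta$.

Consequently $\langle r,v\rangle_n\ge4\theta\zeta$, while $\|v\|_n\le C\theta$ by (E1). Now (22) forces $\zeta\le C\theta$, that is, $\log G\le C$. This is false for large $G_0$.

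*Step 5: the contradiction.* Use Step 4 outside $\mathcal E$. On $\mathcal E$, use the Cauchy–Schwarz inequality, (21) and $\tau_l\ge1/(4G)$. This gives
$$\frac1{\sqrt n}\sum_ls_l\le\frac{256\,\theta m}{\sqrt n}+\frac{4G}{\sqrt n}\sqrt{|\mathcal E|\,\widetilde R(\beta)}\le\frac14+C\sqrt\epsilon.$$
Choose $\epsilon$ so that the right side is at most $1/2$. Then (21) gives $\widetilde R(\beta)\ge1/4$, which contradicts $\widetilde R(\beta)\le\epsilon/G$.

**Part 3.** Consider one member, with set $S$, and put $s=\min(|S|,n)$. Let $P_S$ be the projection onto the span of $X_S$. The in-sample error of this member is
$$\|(I-P_S)\mu\|_n^2+\|P_S\varepsilon\|_n^2.$$
Given $S$, the two terms are distributed as $\eta(S)\chi^2_{n-s}/n$ and $\sigma^2\chi_s^2/n$.

Condition on $|S|$. If $|S|>p/\sqrt G$, the second term is at least $c/\sqrt G$ with high probability.

Otherwise $s\le n/2$, and each triple is contained in $S$ with probability at most $G^{-3/2}$. A proper subset of a triple has noise covariance at least $\frac12\varsigma_l^2I\succeq\frac14I$. Incomplete triples therefore contribute at most $4p/n$ to $H(S)$ in total, and
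$$EH(S)\le mG^{-3/2}\cdot\frac{16G^2}n+\frac{4p}n\le C\sqrt G.$$
By Markov's inequality and (10), $\eta(S)\ge c/\sqrt G$ with high probability. The first term is then at least $c/\sqrt G$ with high probability.

By (M), the average member error satisfies $D\ge c/\sqrt G$ with high probability. The ensemble is stationary for $\lambda_s=\lambda_d=0$, whatever its number of members. So (4), (G1) and (G2) give
$$c/\sqrt G\le C\{R(\bar\beta)^{1/2}+n^{-1/2}\}.$$
Since $n^{-1/2}\le1/G$, we conclude that $R(\bar\beta)\ge c/G$ for large $G_0$. ∎
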